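# A Short Proof of Convergence of Adaptive Learning Rates in Deep Filtering Under Mixing Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short proof of the theorem of Qian, Yin, and Zhang that the adaptive learning rates of their deep filter converge weakly to the solution of an ordinary differential equation. It covers the whole original range $\delta\to0$, $\varepsilon/\delta^2\to0$, where $\varepsilon$ is the step size and $\delta$ is the finite difference parameter. We work under the original hypotheses, with three points made explicit that the original proof also uses. The additive noise has bounded variances, the nonadditive noise is itself $\phi$-mixing with a summable rate, and the sampled losses and their first derivatives obey uniform local bounds. Examples show that the conclusion can fail if any one of these is dropped. The proof consists of a stopped mean-square estimate and a telescoping sum. It also bounds the probability of a given deviation on a finite horizon by $O(\delta^2+\varepsilon/\delta^2)$.**

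***Index Terms*—Deep filtering, learning rate, mixing, stochastic approximation (SA).**

## I. Introduction

This article concerns the convergence theory of the deep filter of Qian, Yin, and Zhang [9]. Their filter is a neural network (NN) trained by stochastic gradient descent. Between epochs, the learning rate (LR) is updated by a recursion of Kiefer–Wolfowitz type [6]. The main theorem, [9, Th. 6], states that the interpolated LRs converge weakly to the solution of an ordinary differential equation (ODE).

The difficulty comes from the size of the noise. The two evaluations in the finite difference carry different noises, so the noise enters with a gain of order $\varepsilon/\delta$, whereas the drift has gain $\varepsilon$. The noise is also correlated in time and depends on the iterate. A pathwise comparison with the ODE therefore produces a Gronwall factor $\exp(KT/\delta)$, which is too large to be of use.

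### A. Earlier Approaches

The proof in [9] follows the weak convergence method of Kushner [7] and Kushner and Yin [8]. It truncates the recursion, proves tightness with a perturbed test function, and passes to a subsequence by Skorohod representation. It then identifies a martingale problem by averaging over blocks, and finally removes the truncation.

Two more direct methods are known. Benveniste, Métivier, and Priouret [1, Part II] obtain finite-horizon probability bounds for SA with Markovian noise. They solve a Poisson equation, split the noise into a martingale and several remainders, and apply a maximal inequality and Gronwall's inequality up to an exit time. Theirs is the earlier argument closest to ours.

The second method conditions on the past at a single lag $m$; see Srikant and Ying [12], Chen and Maguluri [2], and Fort, Juditsky, and Liang [5]. In the present problem, it gives an error of order $m\varepsilon/\delta^2+\psi(m)/\delta$, where $\psi$ is the mixing rate. If $\psi$ never vanishes and $\varepsilon/\delta^2\to0$ slowly enough, no choice of $m$ makes this small.

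Rásonyi and Tikosi [10] give rates for Kiefer–Wolfowitz algorithms with dependent data. Their theorems are stated for a stable ODE and for the same noise in both evaluations.

### B. The Present Approach

We estimate the squared distance to the ODE solution until it first reaches a given level. Only one term in this estimate involves the correlation of the noise. We write that term as the sum of its past increments and apply the mixing inequality to each increment at its own lag. This device is adapted from the maximal inequalities of Rio [11] and Dedecker and Rio [3], in which a running maximum is expanded into its increments.

The article contributes the following.

1) Under the conditions of Section II, we prove [9, Th. 6] with an explicit rate. No tightness argument, martingale problem, blocking, corrector function, or maximal inequality is needed.
2) The same device gives the error bound of [9, Th. 10] for the NN parameters. Here we assume the Lyapunov and growth conditions of [9], a summable mixing rate, and a small constant LR.
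3) We show by examples that the three uniformity requirements left implicit in [9] cannot be omitted.

Section II states the algorithm and the conditions. Section III contains the results and the complete proof of the main theorem. Section IV gives the examples, and Section V adds some remarks. The error bound is proved in the Appendix.

## II. Estimation of NN Parameters and Learning Rates

In the $n$th epoch, the algorithm of [9] takes $\ell$ gradient steps in the NN parameter $\theta$ and then updates the LR:

$$
\theta^{n\ell}_{k+1}=\theta^{n\ell}_k-\rho_n\nabla J(\theta^{n\ell}_k,\xi^{n\ell}_k),\quad k=0,\dots,\ell-1, \tag{1}
$$

$$
\rho_{n+1}=\rho_n-h\big[\chi_n(\rho_n+\delta,\zeta_n^+)-\chi_n(\rho_n-\delta,\zeta_n^-)+\varpi_n\big],\qquad h=\frac{\varepsilon}{2\delta}. \tag{2}
$$

Here $\rho_0$ is a constant, $\chi_n$ is a noisy observation of a loss $\overline\chi$, and $\zeta_n^\pm$ take values in a Borel subset $\mathcal Z$ of a Euclidean space. In [9], the losses have a further argument $\theta_e$. It is held constant in the limit equation and in the convergence proof there, so we suppress it.

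Put $\rho^\varepsilon(t)=\rho_n$ for $t\in[n\varepsilon,n\varepsilon+\varepsilon)$. Let $\mathcal F_n=\sigma\{\zeta_j^+,\zeta_j^-,\varpi_j:j<n\}$, and write $\mathbb E_n$ for conditional expectation given $\mathcal F_n$. We use the following conditions.

**(C1)** The sequence $\{\varpi_n\}$ is a martingale difference sequence, independent of $\{(\zeta_n^+,\zeta_n^-)\}$, with $\sup_n\mathbb E\varpi_n^2<\infty$. For all $x$ and $n$, $\mathbb E\chi_n(x,\zeta_n^\pm)=\overline\chi(x)$. For $n\ge k$ and Borel $B$, almost surely

$$
|P(\zeta_n^\pm\in B\mid\mathcal F_k)-P(\zeta_n^\pm\in B)|\le\psi(n-k),\qquad\text{where }\sum_{j\ge0}\psi(j)<\infty. \tag{3}
$$

**(C2)** The function $\overline\chi$ is $C^2$. Each $\chi_n(x,z)$ is Borel, and is $C^1$ in $x$. On bounded $x$-intervals, $\chi_n$ and $\partial_x\chi_n$ are bounded uniformly in $n$ and $z\in\mathcal Z$.

**(C3)** The following equation has a solution on $[0,\infty)$:

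$$
\dot\rho(t)=-\overline\chi{}'(\rho(t)),\qquad \rho(0)=\rho_0. \tag{4}
$$

*Remark 1:* These are the parts of (A1)–(A3) in [9] that concern (2), with three points made explicit.

- a) The variances of $\varpi_n$ are bounded in $n$. This is used in the estimate preceding [9, eq. (15)].
- b) The local bounds in (C2) are uniform. This is used when nearby iterates are substituted for one another in [9, eqs. (23) and (28)]. It is automatic if $\mathcal Z$ is compact, $\chi_n=\chi$ does not depend on $n$, and $\chi$ and $\partial_x\chi$ are jointly continuous.
- c) Mixing refers to the noise and its joint past. Condition (A1) of [9] is worded in terms of the values $\chi_n(x,\zeta_n^\pm)$ at a fixed $x$. The proof there, however, invokes $\phi$-mixing of $\{\zeta_n^\pm\}$ itself and conditions on $\mathcal F_k$; see [9, eq. (21)] and the sentence before it.

Section IV shows that the theorem is false if any one of a)–c) is omitted. In the other respects, our conditions are weaker than those of [9]. They require neither stationarity nor boundedness of the noise, nor second derivatives of $\chi_n$.

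## III. Asymptotic Properties of the Algorithm

### A. Convergence of $\rho_n$

We first record the standard $\phi$-mixing inequality (cf. [4, Ch. 7]) in a form that allows a random parameter.

*Lemma 2:* Let $\eta$ be a random vector and $\mathcal G$ a $\sigma$-algebra such that $|P(\eta\in B\mid\mathcal G)-P(\eta\in B)|\le p$ almost surely for each Borel $B$. Let $X$ be a $\mathcal G$-measurable random vector. Suppose that $\Phi$ and $b$ are Borel functions with $\mathbb Eb(X)<\infty$, and that $\mathbb E\Phi(x,\eta)=0$ and $|\Phi(x,\cdot)|\le b(x)$ for every value $x$ of $X$. Then

$$
|\mathbb E\Phi(X,\eta)|\le2p\,\mathbb Eb(X).
$$

*Proof:* Let $\nu$ be the regular conditional law of $\eta$ given $\mathcal G$ minus the law of $\eta$. Almost surely, $|\nu(B)|\le p$ on a countable generating algebra, and hence for all Borel $B$. Thus $\nu$ has total variation at most $2p$. The claim follows from $\mathbb E[\Phi(X,\eta)\mid\mathcal G]=\int\Phi(X,z)\,\nu(dz)$. ∎

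The last assertion of the next theorem is [9, Th. 6]. (The statement there cites equation (10) of that paper, a misprint for its (11), which is our (4).)

*Theorem 3:* Assume (C1)–(C3). For each $T>0$, there is a constant $K$ such that, for $0<\varepsilon\le\delta\le1$ and $0<\mu\le1$,

$$
P\Big(\max_{n\le T/\varepsilon}|\rho_n-\rho(n\varepsilon)|\ge\mu\Big)\le\frac K{\mu^2}\Big(\delta^2+\frac\varepsilon{\delta^2}\Big). \tag{5}
$$

Consequently, if $\delta=\delta_\varepsilon\to0$ and $\varepsilon/\delta_\varepsilon^2\to0$, then $\rho^\varepsilon(\cdot)\to\rho(\cdot)$ in probability, uniformly on bounded intervals. In particular, $\rho^\varepsilon(\cdot)$ converges weakly to $\rho(\cdot)$ in $D([0,\infty):\mathbb R)$.

*Proof:* Put $N=\lfloor T/\varepsilon\rfloor$ and

$$
e_n=\rho_n-\rho(n\varepsilon),\qquad \tau=\min\{n\le N:|e_n|\ge\mu\},\qquad I_n=1_{\{n<\tau\}},
$$

with $\min\emptyset=\infty$. Then $I_0=1$, and $\rho_n$ and $I_n$ are $\mathcal F_n$-measurable. If $n\le N$ and $n<\tau$, then $\rho_n$ lies in the compact interval $S$ of points within distance $1$ of $\rho([0,T])$. We use the bounds of (C2) on $S+[-1,1]$. Throughout, $K$ denotes constants that do not depend on $n$, $k$, $\varepsilon$, $\delta$, or $\mu$.

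*Step 1: The squared error.* The centered nonadditive noise is

$$
g_n(x)=[\chi_n(x+\delta,\zeta_n^+)-\overline\chi(x+\delta)]-[\chi_n(x-\delta,\zeta_n^-)-\overline\chi(x-\delta)].
$$

Let $n<N\wedge\tau$. Subtracting the increment of $\rho(\cdot)$ from (2) gives

$$
e_{n+1}=e_n-\varepsilon d_n-h[g_n(\rho_n)+\varpi_n],
$$

where

$$
d_n=\frac1{2\delta}\int_{-\delta}^{\delta}\overline\chi{}'(\rho_n+y)\,dy-\frac1\varepsilon\int_{n\varepsilon}^{n\varepsilon+\varepsilon}\overline\chi{}'(\rho(s))\,ds.
$$

The arguments of $\overline\chi{}'$ in the two integrals differ by at most $|e_n|+\delta+K\varepsilon$. Hence $|d_n|\le K(|e_n|+\delta)$. Since $e_n$ and $g_n(\rho_n)$ are bounded and $\varepsilon\le2h$, squaring gives

$$
e_{n+1}^2-e_n^2\le K\varepsilon(e_n^2+\delta^2)+Kh^2(1+\varpi_n^2)-2he_n[g_n(\rho_n)+\varpi_n].
$$

Multiply by $I_n$, take expectations, and use $\mathbb E_n\varpi_n=0$. With

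$$
u_n=\mathbb Ee_{n\wedge\tau}^2,\qquad c_n=\mathbb E[I_ne_ng_n(\rho_n)],
$$

we obtain $u_{n+1}\le(1+K\varepsilon)u_n+K(\varepsilon\delta^2+h^2)+2h|c_n|$ for $n<N$. Since $u_0=0$ and $(1+K\varepsilon)^N\le\exp(KT)$, iteration yields

$$
u_N\le K\Big(\delta^2+Nh^2+h\sum_{n<N}|c_n|\Big). \tag{6}
$$

*Step 2: The telescoping sum.* Fix $n<N$ and let $f(x)=(x-\rho(n\varepsilon))g_n(x)$, so that $c_n=\mathbb E[I_nf(\rho_n)]$. By (C2), $f$ is bounded by $K$ and is $K$-Lipschitz on $S$, for all values of the noise. Write

$$
I_nf(\rho_n)=f(\rho_0)+\sum_{k=1}^n\Big\{I_k\big[f(\rho_k)-f(\rho_{k-1})\big]-1_{\{\tau=k\}}f(\rho_{k-1})\Big\}. \tag{7}
$$

The term $f(\rho_0)$ has mean zero. The $k$th summand has the form $\Phi^+(X,\zeta_n^+)-\Phi^-(X,\zeta_n^-)$, corresponding to the two brackets in $g_n$, where $X=(\rho_{k-1},\rho_k,I_{k-1},I_k)$ is $\mathcal F_k$-measurable. Each of the two parts is centered when $X$ is held fixed, and each is bounded by

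$$
b(X)=K\big(I_k|\rho_k-\rho_{k-1}|+1_{\{\tau=k\}}\big).
$$

By (2), $I_k|\rho_k-\rho_{k-1}|\le h(K+|\varpi_{k-1}|)$. Lemma 2 and (3) therefore give

$$
|c_n|\le K\sum_{k=1}^n\psi(n-k)\,[h+P(\tau=k)].
$$

Now sum over $n$. Since $\psi$ is summable and $\sum_kP(\tau=k)\le1$,

$$
\sum_{n<N}|c_n|\le K(Nh+1). \tag{8}
$$

Finally, $e_{N\wedge\tau}^2\ge\mu^2$ on $\{\tau\le N\}$. By (6) and (8),

$$
\mu^2P(\tau\le N)\le u_N\le K(\delta^2+Nh^2+h)\le K\Big(\delta^2+\frac\varepsilon{\delta^2}\Big),
$$

which is (5). Under the stated scaling, $\varepsilon\le\delta_\varepsilon\le1$ for all small $\varepsilon$. Also, $|\rho(t)-\rho(\varepsilon\lfloor t/\varepsilon\rfloor)|\le K\varepsilon$ on $[0,T]$. The convergence assertions follow. ∎

*Remark 4:* The stopping time keeps the iterates in a compact set, which replaces truncation. It also turns a second moment at the single time $N$ into a bound on the whole path, which replaces tightness and maximal inequalities. Its only cost is the term $1$ in (8), because the indicator in (7) jumps at most once.

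### B. Error Bounds on $\theta_k^{n\ell}$

Consider (1) with a constant LR $\gamma$. Dropping the epoch index, we write $\theta_{k+1}=\theta_k-\gamma\nabla J(\theta_k,\xi_k)$.

**(C4)** For all $\theta$ and $k$, $\mathbb E\nabla J(\theta,\xi_k)=\nabla\overline J(\theta)$. Condition (3) holds with $\xi_n$ in place of $\zeta_n^\pm$ and $\sigma\{\theta_0,\xi_j:j<k\}$ in place of $\mathcal F_k$.

**(C5)** There is a $C^2$ function $V\ge0$ with bounded Hessian such that $V(\theta)\to\infty$ as $|\theta|\to\infty$ and $\langle\nabla V,\nabla\overline J\rangle\ge\lambda V$ for some $\lambda>0$. Moreover, $|\nabla J(\theta,\xi)|^2\le K(1+V(\theta))$, and the Hessian of $J$ in $\theta$ is bounded.

Condition (C5) is taken from (A4)a)–c) and (A5) of [9]. That paper leaves the mixing rate of $\xi$ unspecified and imposes the series bounds (A4)d). We assume a summable rate instead.

*Theorem 5:* Assume (C4), (C5), and $\mathbb EV(\theta_0)<\infty$. There are $K,\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$ and all $k$,

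$$
\mathbb EV(\theta_k)\le \exp(-\lambda\gamma k)\,\mathbb EV(\theta_0)+K\gamma\,[1+\mathbb EV(\theta_0)]. \tag{9}
$$

Hence $\{\theta_k\}$ is bounded in probability, and $\mathbb EV(\theta_k)=O(\gamma)$ for $k\ge(\lambda\gamma)^{-1}\log(1/\gamma)$.

The Appendix contains the proof.

## IV. Examples

The examples justify Remark 1 and play no part in the proof of Theorem 3. Each satisfies the literal wording of the hypotheses on (2) in [9] and two of the points a)–c), yet convergence fails.

In all three examples $\overline\chi=0$, so (4) has the constant solution $\rho_0$. We take $N=\lfloor1/\varepsilon\rfloor$. In Examples 2 and 3, we put $\varpi_n=0$ and $\zeta_n^-=0$, with $\chi_n(\cdot,0)=0$. Then $x_n=\rho_n+\delta$ satisfies

$$
x_{n+1}=x_n-h\chi_n(x_n,\zeta_n^+). \tag{10}
$$

### A. Example 1: Unbounded Variances

Let $\chi_n=0$, and let the $\varpi_n$ be independent $N(0,n^2)$ variables. Then $\rho_N-\rho_0$ is Gaussian with variance $h^2\sum_{n<N}n^2$, which tends to infinity.

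### B. Example 2: Derivatives That Are Not Uniformly Bounded

Take $\delta=\varepsilon^{1/6}$, the choice suggested in [9]. Let $U_{-1},U_0,\dots$ be independent and uniform on $[0,2\pi]$. Put $\lambda_n=(n+1)^{5/6}$, $\zeta_n^+=(1,U_n,U_{n-1})$, and

$$
\chi_n(x,(a,u,v))=-a[\cos(\lambda_nx+u)+\sin(\lambda_{n-1}x+v)].
$$

The noise is bounded and 1-dependent. For each $x$, the sequence $\chi_n(x,\zeta_n^+)$ is bounded, centered, and stationary.

Let $W_n=\lambda_nx_n+U_n$, $s_n=\sin(\lambda_{n-1}x_n+U_{n-1})$, and $a_n=h\lambda_n$. Then $a_n\le1/2$ for $n<N$, and (10) gives

$$
x_{n+1}=x_n+h(\cos W_n+s_n),\qquad s_{n+1}=\sin(W_n+a_n\cos W_n+a_ns_n).
$$

For $1\le n<N$, the variable $s_n$ is $\mathcal F_n$-measurable, and $W_n$ is conditionally uniform modulo $2\pi$. The symmetries $w\mapsto-w$ and $w\mapsto w+\pi$ yield

$$
\mathbb E_ns_{n+1}=\cos(a_ns_n)\,\mathbb E[\cos U_0\,\sin(a_n\cos U_0)]\ge a_n/8.
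$$

Both $\cos W_n$ and $s_{n+1}-\mathbb E_ns_{n+1}$ are bounded martingale differences, so their sums up to $N$ are $O(\sqrt N)$ in $L^2$. On the other hand, $\sum_{n<N}a_n\sim3N/11$ and $hN\to\infty$. Thus $\rho_N\to\infty$ in probability.

### C. Example 3: Mixing Only at Each Fixed Argument

Divide time into consecutive blocks of lengths $2m_i$, where $m_i=\lceil\log(i+1)\rceil$ for $i\ge1$. Different blocks use independent data.

In a block of length $2m$, take independent standard normal variables $Z_1,\dots,Z_{2m}$. Write

$$
Z_j=Y_j+A/\sqrt m\quad(j\le m),\qquad Z_j=Y_j+B/\sqrt m\quad(j>m),
$$

where $A/\sqrt m$ and $B/\sqrt m$ are the sample means of the two halves. Then $A$, $B$, $(Y_j)_{j\le m}$, and $(Y_j)_{j>m}$ are independent, and $A$ and $B$ are standard normal.

Put $\omega=m^{1/4}1_{\{A^2+B^2\le1\}}$. Define $Z_j(x)$ by the same formulas, after rotating $(A,B)$ counterclockwise through the angle $\omega x$ to $(A_x,B_x)$. If $n$ is the $j$th time in the block, let

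$$
\chi_n(x,\zeta_n^+)=G_j(x):=\sin Z_j(x).
$$

Here $\zeta_n^+=(1,\arctan Y_j,\arctan A,\arctan B)$, and the first coordinate multiplies $\chi_n$ as in Example 2.

For each $x$, the triple $(A_x,B_x,\omega)$ has the same law as $(A,B,\omega)$. Hence the whole sequence $\{\chi_n(x,\zeta_n^+)\}$ is independent, identically distributed, and centered. Moreover, $|G_j|\le1$, $|G_j'|\le1$, and $|G_j''|\le2$, so (C2) holds.

By Taylor's formula, the increment of (10) over a block entered at $x$ is

$$
-h\sum_jG_j(x)+h^2\sum_{j<k}G_j(x)G_k'(x)+O(h^3m^3). \tag{11}
$$

If $j$ and $k$ lie in the same half, $G_jG_k'$ is odd in $B_x$ (first half) or in $A_x$ (second half), so its mean is zero. If $j\le m<k$, then

$$
\mathbb E\,G_j(x)G_k'(x)=\exp\Big(\frac1m-1\Big)\,\mathbb E\Big[\omega\,\frac A{\sqrt m}\sin\frac A{\sqrt m}\cos\frac B{\sqrt m}\Big]\ge c\,m^{-3/4}
$$

for an absolute constant $c>0$. Thus (11) has conditional mean at least $ch^2m^{5/4}-O(h^3m^3)$ and conditional variance $O(h^2m+h^4m^4)$.

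Now let $L=\log(1/\varepsilon)$ and $\delta^2=\varepsilon L^{1/4}$, so that $\delta\to0$ and $\varepsilon/\delta^2\to0$. The blocks completed by time $N$ satisfy $m_i=O(L)$ and $\sum_im_i^{5/4}\sim NL^{1/4}/2$. Since $h^2=\varepsilon/(4L^{1/4})$, their conditional means add up to at least $c/8-o(1)$. Their conditional variances add up to $O(L^{-1/4})$, and the unfinished block contributes $O(hL)$. Therefore $P(\rho_N-\rho_0\ge c/16)\to1$.

## V. Further Remarks

1) The condition $\varepsilon/\delta^2\to0$ is necessary. If $\chi_n=0$ and the $\varpi_n$ are independent standard normal variables, then $\rho^\varepsilon(1)-\rho_0$ is Gaussian with variance asymptotic to $\varepsilon/(4\delta^2)$.
2) The recursion may start at a constant $\rho_0^\varepsilon\ne\rho(0)$. If $|e_0|<\mu$, the only change in the proof is $u_0=e_0^2$, which adds $e_0^2$ inside the parentheses on the right of (5). By conditioning, the convergence extends to initial values that are independent of the noise and tend to $\rho(0)$ in probability.
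3) Summing (7) over $n$ first produces sums of conditional expectations of future noise. These are the perturbations of [7], and they correspond to the Poisson solutions of [1]. The cancellation is thus the same as in those methods. The saving is that these functions need not be constructed, shown to be regular, or carried through the recursion.

## Appendix

*Proof of Theorem 5:* Assume $\gamma\le\min\{1,1/\lambda\}$. Since $V\ge0$ has bounded Hessian, $|\nabla V|^2\le KV$. Put $w=\sqrt{1+V}$ and

$$
F(\theta,z)=\langle\nabla V(\theta),\nabla J(\theta,z)-\nabla\overline J(\theta)\rangle.
$$

Both factors are Lipschitz in $\theta$ and bounded by $Kw(\theta)$, uniformly in $z$. Also, $|\theta_j-\theta_{j-1}|\le K\gamma w(\theta_{j-1})$. Hence, for all $z$,

$$
|F(\theta_0,z)|\le Kw^2(\theta_0),\qquad |F(\theta_j,z)-F(\theta_{j-1},z)|\le K\gamma w^2(\theta_{j-1}).
$$

Let $v_k=\mathbb EV(\theta_k)$ and $M_k=1+\max_{j\le k}v_j$. These are finite because $V(\theta_{k+1})\le Kw^2(\theta_k)$. As in (7), write

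$$
F(\theta_k,\xi_k)=F(\theta_0,\xi_k)+\sum_{j=1}^k[F(\theta_j,\xi_k)-F(\theta_{j-1},\xi_k)].
$$

Applying Lemma 2 to each term gives

$$
|\mathbb EF(\theta_k,\xi_k)|\le K\Big[\psi(k)+\gamma\sum_{j=1}^k\psi(k-j)\Big]M_k\le K[\psi(k)+\gamma]M_k.
$$

By Taylor's formula and (C5),

$$
\begin{aligned}
v_{k+1}&\le(1-\lambda\gamma)v_k-\gamma\,\mathbb EF(\theta_k,\xi_k)+K\gamma^2M_k\\
&\le(1-\lambda\gamma)v_k+K\gamma[\psi(k)+\gamma]M_k.
\end{aligned}
$$

The sequence $M_k$ is nondecreasing, $\psi$ is summable, and $\gamma\sum_{j\ge0}(1-\lambda\gamma)^j=1/\lambda$. Iteration therefore gives

$$
v_{k+1}\le(1-\lambda\gamma)^{k+1}v_0+K_1\gamma M_k, \tag{12}
$$

with $K_1$ independent of $k$ and $\gamma$. If $K_1\gamma\le1/2$, then $1+v_{k+1}\le M_0+M_k/2$, so $M_k\le2M_0$ for all $k$ by induction. Substituting this into (12) proves (9). Boundedness in probability follows from Markov's inequality, since $V(\theta)\to\infty$ as $|\theta|\to\infty$. ∎
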